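\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,amsfonts}
\usepackage{dsfont}

\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{cor}[lemma]{Corollary}
\newtheorem{fact}[lemma]{Fact}
\theoremstyle{definition}
\newtheorem{rem}[lemma]{Remark}
\newtheorem{defi}[lemma]{Definition}
\newtheorem{exam}[lemma]{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\one}{\mathds{1}}
\newcommand{\lmax}{\lambda_{\max}}

\begin{document}
\title[The symmetrized AGM inequality and random subsets]{On the symmetrized arithmetic-geometric mean inequality and random subsets}
\author{Claude}
\date{Autonomous unpublished manuscript}
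\maketitle

For arbitrary operators $A_1,\dots,A_n$ on a Hilbert space, $1\le d<n$ and $k=n-d+1$, we prove that
$$
\Big\|\frac{(n-d)!}{n!}\sum_{j_1,\dots,j_d\text{ different}}A_{j_1}^*\cdots A_{j_d}^*A_{j_d}\cdots A_{j_1}\Big\|^{1/d}
\le \frac{k}{k-1}\;\E\,\Big\|\frac1k\sum_{j\in J}A_j^*A_j\Big\|,
$$
where $J$ is a uniformly random set of $k$ indices. Thus the symmetrized arithmetic-geometric mean (AGM) inequality, which fails in general, holds up to the factor $k/(k-1)$ once the arithmetic mean is taken over a random subset. A variant covers $d=n$. For uniformly bounded $m\times m$ matrices with $\|\frac1n\sum A_j^*A_j\|=1$, we deduce that the constant in the original inequality is $e^{o(d)}$ for all $d\le n$ if $\log m=o(n)$. If $m$ is polynomial in $n$, it is $1+o(1)$ for $d=o(n^{2/3}/\log^{1/3}n)$, and the exponent $2/3$ is optimal. A second argument gives both norm inequalities conjectured by Recht and R\'e up to a factor $e^{o(n)}$, for uniformly bounded positive matrices with mean of norm one and $\log m=o(n)$. We end with an application to a full pass of the incremental gradient method (IGM).

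\section{Introduction}

Let $x_1,\dots,x_n$ be positive numbers, and let $S_d$ be the average of their products $d$ at a time. MacLaurin's inequality $S_d^{1/d}\le S_1$ contains the AGM inequality as the case $d=n$. There is also a finer comparison, conjectured by Carlson, Meany and Nelson \cite{CMN} and proved by Ito \cite{Ito}:
\begin{equation}\label{cmn}
S_d^{1/d}\le\prod_{|J|=k}\Big(\frac1k\sum_{j\in J}x_j\Big)^{1/\binom nk}\le S_1,\qquad k=n-d+1 .
\end{equation}
We show that the first inequality in \eqref{cmn} survives for operators, up to the factor $k/(k-1)$, although MacLaurin's inequality does not.

The operator problem comes from the comparison of sampling with and without replacement by Recht and R\'e \cite{RR}. Write $[n]=\{1,\dots,n\}$ and $(n)_d=n!/(n-d)!$. For a family $\cA=(A_1,\dots,A_n)$ in $B(H)$ put
\begin{align*}
\cP_d(\cA)&=\frac1{(n)_d}\sum_{j_1,\dots,j_d\text{ different}}A_{j_1}\cdots A_{j_d},\\
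\cS_d(\cA)=\E_{wo,d}(\cA)&=\frac1{(n)_d}\sum_{j_1,\dots,j_d\text{ different}}A_{j_1}^*\cdots A_{j_d}^*A_{j_d}\cdots A_{j_1}.
\end{align*}
Let $\E_{wr,d}(\cA)$ be the second average taken over all $n^d$ sequences. The number $\langle\cS_d(\cA)x,x\rangle$ is the mean square error of a linear iteration after $d$ steps without replacement. One asks for the constants in
\begin{align}
\|\cP_d(\cA)\|&\le C_1\|\cP_1(\cA)\|^d, & \|\cS_d(\cA)\|&\le C_2\|\cS_1(\cA)\|^d,\label{q1}\\
\|\E_{wo,d}(\cA)\|&\le C_3\|\E_{wr,d}(\cA)\|, & \E_{wo,d}(\cA)&\le C_4\,\E_{wr,d}(\cA).\label{q2}
\end{align}
Adding the missing positive terms to $\cS_d$ gives the trivial bound
\begin{equation}\label{triv}
C_2,\ C_3,\ C_4\le \frac{n^d}{(n)_d}\le e^d .
\end{equation}

Recht and R\'e conjectured that $C_1=C_3=1$ for positive matrices. Lai and Lim \cite{LL} disproved $C_1=1$. De Sa \cite{DS} found explicit counterexamples, and a learning problem on which sampling with replacement wins. A variant with the norm inside the average was proved for $d\le3$ in \cite{IKW}, and it fails exponentially in unrestricted dimension \cite{ZL}.

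The positive results closest to ours concern short products or operators near the identity. Albar, Junge and Zhao \cite{AJZ1} proved $\cP_d\le\one$ when $\cP_1=\one$, under a condition that forces $d=O(\sqrt n)$. In \cite{AJZ2}, which is our starting point, they showed that $C_4=1$ is impossible and obtained
\begin{equation}\label{ajz}
C_2\le 1+O(\kappa d^2/n)\qquad\text{if }\ \cS_1(\cA)=\one,\quad \|A_j\|^2\le\kappa,\quad d=O(\sqrt n).
\end{equation}
(The bound is stated there for all $d\le n$. However, the last step of its proof omits factors $n^j/(n)_j$, and Theorem \ref{C}(3) below shows that a restriction on $d$ is needed.) For i.i.d.\ random operators and $d\ll n$, they also estimated $\cS_d$ in terms of the fluctuation of $\cS_1$. More recently, Liu \cite{XL}, improving on Peng \cite{Peng}, proved $C_1=1$ for $d=n$ when $(1-c/\sqrt n)\one\le A_j\le\one$.

Our main result says that the fluctuation of the arithmetic mean controls $\cS_d$ for every deterministic family and every length. Throughout, $n\geq2$, the set $J$ is uniformly distributed among the $k$-subsets of $[n]$ whenever it appears under an expectation, and $\varepsilon_j$ are independent random signs. For a family $\cB=(B_1,\dots,B_n)$ define
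\begin{gather*}
G_k(\cB)=\prod_{|J|=k}\Big\|\frac1k\sum_{j\in J}B_j\Big\|^{1/\binom nk}\ \le\ M_k(\cB)=\E\Big\|\frac1k\sum_{j\in J}B_j\Big\|,\\
\rho(\cB)=\E\Big\|\frac1n\sum_{j=1}^n\varepsilon_jB_j\Big\| .
\end{gather*}

\begin{theorem}\label{A}
Let $A_1,\dots,A_n\in B(H)$ be arbitrary and let $B_j=A_j^*A_j$.
\begin{enumerate}
\item If $1\le d<n$ and $k=n-d+1$, then
$$\|\cS_d(\cA)\|^{1/d}\le\frac k{k-1}\,G_k(\cB).$$
\item For all $1\le d\le n$ and $2\le k\le n$,
$$\|\cS_d(\cA)\|^{1/d}\le\frac k{k-1}\,e^{k/n}\,M_k(\cB).$$
\end{enumerate}
\end{theorem}

With the maximum over $J$ in place of the geometric mean, (1) would follow by summing over one index at a time. The content of the theorem is that exceptional subsets do not matter, even though an exponentially rare event could in principle dominate the expectation of a product of length $d$. The size $k$ in (1) cannot be raised by a positive fraction of $n$, and the factor $e^{k/n}$ in (2) is asymptotically optimal for $d=n$ (Example \ref{ex1}).

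As a consequence, the exponential growth of $C_2$ is governed by a Rademacher average.

\begin{theorem}\label{B}
\begin{enumerate}
\item Let $\|\cS_1(\cA)\|=1$, $B_j=A_j^*A_j$ and $\rho=\rho(\cB)$. Then for all $d\le n$,
$$\|\cS_d(\cA)\|\le\exp\Big(d\,\min\Big\{5\sqrt\rho,\ \frac{4n\rho}{n-d+1}\Big\}\Big).$$
\item Conversely, let $B_j$ be positive matrices with equal traces, $\frac1n\sum B_j=\one$ and $\|B_j\|\le\kappa$. Then there are matrices $A_j$ with $A_j^*A_j=B_j\otimes\one$ and
$$\|\cS_n(\cA)\|\ge\exp\Big(\frac{n}{2^{12}\kappa}\big(\rho(\cB)-n^{-1/2}\big)_+^2\Big).$$
\end{enumerate}
\end{theorem}

So for a sequence of families as in (2) with $\kappa$ fixed, the bound $\|\cS_n\|\le e^{o(n)}$ holds for all choices of such $A_j$ if and only if $\rho(\cB)\to0$. The square root in (1) cannot be replaced by a higher power (Example \ref{ex2}). Under the hypotheses of \eqref{ajz}, the dimension enters only through its logarithm.

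\begin{theorem}\label{C}
Let $A_j$ be $m\times m$ matrices with $\|\cS_1(\cA)\|=1$ and $\|A_j\|^2\le\kappa$. Put $L=\kappa\log(em)$. Then
\begin{enumerate}
\item $\|\cS_d(\cA)\|\le\exp\big(6\sqrt L\,d^{3/2}/n\big)$ for $d\le n/2$;
\item $\|\cS_d(\cA)\|\le\exp\big(4d\,(L/n)^{1/3}\big)$ for $d\le n$.
\item For every $n=2s^3$, $s\in\mathbb N$, there is such a family with $\cS_1(\cA)=\one$, $\kappa=4$ and $m\le n$, for which $\|\cS_d(\cA)\|\ge\frac14\exp\big(d/(6n^{2/3})\big)$ for all $d\le n$.
\end{enumerate}
\end{theorem}

Hence for fixed $\kappa\geq4$ and polynomial dimension, the range in which $C_2=1+o(1)$ ends at $d=n^{2/3}$ up to a logarithm, and not at $\sqrt n$. Corollary \ref{order} gives the corresponding bounds for $C_4$. For positive operators, a different argument treats $C_1$ and $C_3$.

\begin{theorem}\label{D}
For positive operators $A_j$ and all $d\le n$,
$$\|\cP_d(\cA)\|^{1/d}\le\|\cP_1(\cA)\|+14\,\rho(\cA).$$
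If moreover the $A_j$ are $m\times m$ matrices with $\|A_j\|\le\kappa\|\cP_1(\cA)\|$, then one may take
$$C_1=\exp\Big(20\,d\sqrt{\tfrac{\kappa\log(2m)}n}\Big),\qquad C_3=\sqrt m\,\exp\Big(28\,\kappa d\sqrt{\tfrac{\log(2m)}n}\Big).$$
\end{theorem}

Thus, for fixed $\kappa$, a counterexample to either conjecture of Recht and R\'e with a ratio exponential in $n$ needs exponential dimension. We do not know whether the factor $k/(k-1)$ in Theorem \ref{A} can be removed, and there remains a gap between (2) and (3) of Theorem \ref{C}.

Section 2 proves the upper bounds for $\cS_d$, followed by an order version and a deviation version. Section 3 proves Theorem \ref{D}. Section 4 contains the examples, including Theorems \ref{B}(2) and \ref{C}(3). Section 5 treats the IGM.

\section{Upper bounds for the symmetrized means}

We first prove a combinatorial inequality by an entropy argument, in the spirit of Radhakrishnan's proof of Br\'egman's theorem \cite{Rad}. It uses the total hazard construction of reliability theory \cite{Nor}, which generates a random sequence from independent exponential variables. Exponential races are used for a related purpose in information theory \cite{LE}. Here the exponential variables supply a subset that is exactly uniform and yet correlated with the unused indices.

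\begin{defi}
A \emph{word} is a sequence $w=(w_1,\dots,w_t)$ of different elements of $[n]$. We write $|w|=t$ for its length, $wj$ for the word extended by $j$, and $J\setminus w$ for the set of elements of $J$ not occurring in $w$.
\end{defi}

Let $\xi_1,\dots,\xi_n,\eta$ be independent exponential variables of mean one. Put $\xi=(\xi_j)\in\R^n$, and let $\xi_{(1)}<\dots<\xi_{(n)}$ be its order statistics. Let $e_j$ be the unit vectors of $\R^n$.

Let $Q$ be a probability measure on the words of length $d$. We generate a word $w$ from $\xi$, starting with $\Lambda_0=0\in\R^n$. When $w_1,\dots,w_{t-1}$ have been chosen, let $q_t(j)$ be the conditional probability under $Q$ that the next letter is $j$. Put
$$T_t=\min_{j:\,q_t(j)>0}\frac{\xi_j-\Lambda_{t-1}(j)}{q_t(j)},\qquad \Lambda_t=\Lambda_{t-1}+T_tq_t,$$
and let $w_t$ be the index attaining the minimum. Let $\cF_t$ be the $\sigma$-algebra generated by $(w_s,T_s)_{s\le t}$. The lack of memory of the exponential law gives the following by induction on $t$.

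\begin{fact}\label{clock}
\begin{enumerate}
\item Given $\cF_{t-1}$, the variables $T_t$ and $w_t$ are independent, $T_t$ is exponential of mean one, and $w_t$ has law $q_t$. In particular $w$ has law $Q$.
\item Given $\cF_t$, the vector $\xi-\Lambda_t$ vanishes at $w_1,\dots,w_t$, and its other coordinates are independent exponentials of mean one.
\end{enumerate}
\end{fact}

The key point is that $\xi$ forgets which letter was chosen at step $t$ if we add $\eta$ to the chosen coordinate.

\begin{lemma}\label{recharge}
Let $F_1,\dots,F_n\ge0$ be Borel functions on $\R^n$. Let $f(j)\ge0$, $j\in[n]$, and the continuous function $g(s)\ge0$, $s\geq0$, be $\cF_{t-1}$-measurable. Then
$$\E\Big[g(T_t)\frac{f(w_t)}{q_t(w_t)}F_{w_t}(\xi+\eta e_{w_t})\Big]\le\E\Big[\int_0^{T_t}g(s)\,ds\ \sum_{j}f(j)F_j(\xi)\Big].$$
\end{lemma}

\begin{proof}
Condition on $\cF_{t-1}$. Let $\nu_s$ be the law of the vector obtained from $\Lambda_{t-1}+sq_t$ by adding independent exponentials of mean one to all coordinates other than $w_1,\dots,w_{t-1}$. By Fact \ref{clock}(2) at time $t$, this is the law of $\xi+\eta e_j$ given $T_t=s$ and $w_t=j$. By Fact \ref{clock}(1), the left side is therefore
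$$\int_0^\infty e^{-s}g(s)\sum_{j:\,q_t(j)>0}f(j)\int F_j\,d\nu_s\ ds .$$
The event $T_t>s$ has probability $e^{-s}$. It says that $\xi_j>\Lambda_{t-1}(j)+sq_t(j)$ for every unused $j$, so given this event $\xi$ also has law $\nu_s$. Hence the right side is the same integral with the sum over all $j$.
\end{proof}

Now fix $k$ with $\max\{2,n-d+1\}\le k\le n$, and put $r=n-k+1$, so that $1\le r\le d$. Let $h>0$ be a function on the $k$-subsets of $[n]$. Extend it to the $(k-1)$-subsets by $h(W)=\min_{j\notin W}h(W\cup\{j\})$. Let $W=W(\xi)$ be the set of indices of the $k-1$ largest coordinates of $\xi$. The largest remaining coordinate is $\xi_{(r)}$. Define
\begin{equation}\label{Fdef}
F_j(\xi)=\frac{1_{\{j\in W\}}\,e^{\xi_{(r)}}}{h(W)},\qquad \beta_j(\xi)=\min\{\xi_j,\xi_{(r)}\}-\log h(W\cup\{j\}).
\end{equation}

\begin{lemma}\label{beta}
\begin{enumerate}
\item Almost surely, $\E_\eta F_j(\xi+\eta e_j)\ge e^{\beta_j(\xi)}$ for all $j$.
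\item $\displaystyle \E\sum_{t=1}^d\beta_{w_t}(\xi)\ge\sum_{t=1}^d\E\,\xi_{(\min\{t,r\})}-d\,\E\log h(J)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) If $j\in W$, increasing $\xi_j$ changes neither $W$ nor $\xi_{(r)}$, and equality holds. Let $j\notin W$, and let $i$ be the element of $W$ with the smallest coordinate. With probability $e^{\xi_j-\xi_i}$ we have $\xi_j+\eta>\xi_i$. In that case $W$ becomes $W'=(W\setminus\{i\})\cup\{j\}$ and the $r$-th order statistic becomes $\xi_i$. So $\E_\eta F_j(\xi+\eta e_j)=e^{\xi_j}/h(W')$, and $h(W')\le h(W\cup\{j\})$.

(2) Put $\beta_*=\xi_{(r)}-\log h(W)$. Then $\beta_j=\beta_*$ for $j\in W$, and $\beta_j\le\beta_*$ for the $r$ indices $j\notin W$. Since the letters $w_t$ are different,
$$\sum_{t=1}^d\beta_{w_t}\ge d\beta_*+\sum_{j\notin W}(\beta_j-\beta_*)=\sum_{j\notin W}\beta_j+(d-r)\beta_* .$$
The right side no longer involves $w$. As $W$ is a uniform $(k-1)$-subset, we have $\E\sum_{j\notin W}\log h(W\cup\{j\})=r\,\E\log h(J)$ and $\E\log h(W)\le\E\log h(J)$. The claim follows.
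\end{proof}

\begin{theorem}\label{main}
Let $1\le d\le n$ and $\max\{2,n-d+1\}\le k\le n$. Let $v\ge0$ be a function on the words of length at most $d$, and $h>0$ a function on the $k$-subsets of $[n]$, such that
\begin{equation}\label{hyp}
\sum_{j\in J\setminus w}v(wj)\le h(J)\,v(w)\qquad\text{whenever }|w|<d,\ |J|=k .
\end{equation}
Then
$$\frac1{(n)_d}\sum_{|w|=d}v(w)\le v(\emptyset)\exp\Big(\Delta+d\,\E\log\frac{h(J)}{k-1}\Big),\qquad\Delta=\sum_{s=n-d+1}^{k-1}\Big(1-\frac{n-d}s\Big).$$
Here $\Delta=0$ if $k=n-d+1$, and always $\Delta\le kd/n$.
\end{theorem}

\begin{proof}
Each term of $\Delta$ is at most $d/n$, which gives the last assertion. We may assume that $Z=\sum_{|w|=d}v(w)>0$. By \eqref{hyp}, if $v$ is positive on a word then it is positive on all its initial segments. So we may also assume $v(\emptyset)=1$.

Generate $w$ as above from the measure $Q=v/Z$. Put
$$f_t(j)=\frac{v(w_1,\dots,w_{t-1},j)}{v(w_1,\dots,w_{t-1})}$$
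for unused $j$, and $f_t(j)=0$ otherwise. Almost surely,
\begin{equation}\label{tele}
\prod_{t=1}^d\frac{f_t(w_t)}{q_t(w_t)}=\frac{v(w)}{Q(w)}=Z .
\end{equation}
By \eqref{hyp}, $\sum_{j\in W}f_t(j)\le h(W)$ for every $(k-1)$-subset $W$. Hence the functions \eqref{Fdef} satisfy $\sum_jf_t(j)F_j(\xi)\le e^{\xi_{(r)}}$.

Let $x_0=0$ and $x_t=\sum_{s\le t}T_s/(n-s+1)$. The $T_s$ are independent exponentials, so by R\'enyi's representation of order statistics $x_t$ has the same law as $\xi_{(t)}$. In particular
\begin{equation}\label{renyi}
\E x_t=\E\xi_{(t)}=\sum_{s=n-t+1}^n\frac1s,\qquad \E e^{\xi_{(r)}}=\prod_{s=k}^n\frac s{s-1}=\frac n{k-1}.
\end{equation}
Define
$$Y_t=\frac{e^{-x_t}}{n-t+1}\cdot\frac{f_t(w_t)}{q_t(w_t)}\cdot e^{\beta_{w_t}(\xi)} .$$
Use Lemma \ref{beta}(1), and then Lemma \ref{recharge} with $f=f_t$ and
$$g(s)=\frac1{n-t+1}\exp\Big(-x_{t-1}-\frac s{n-t+1}\Big).$$
This gives $\E Y_t\le\E[(e^{-x_{t-1}}-e^{-x_t})e^{\xi_{(r)}}]$. By Jensen's inequality and \eqref{renyi},
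$$\E e^{\xi_{(r)}-x_d}\ge\exp\Big(-\sum_{s=n-d+1}^{k-1}\frac1s\Big)\ge\prod_{s=n-d+1}^{k-1}\Big(1-\frac1s\Big)=\frac{n-d}{k-1}.$$
Summing over $t$, we obtain
$$\sum_{t=1}^d\E Y_t\le\E e^{\xi_{(r)}}-\E e^{\xi_{(r)}-x_d}\le\frac d{k-1}.$$
By concavity of the logarithm, $\sum_t\E\log Y_t\le-d\log(k-1)$. On the other hand, \eqref{tele}, \eqref{renyi} and Lemma \ref{beta}(2) give
$$\sum_{t=1}^d\E\log Y_t\ge\log\frac Z{(n)_d}-\sum_{t=r+1}^d\E(\xi_{(t)}-\xi_{(r)})-d\,\E\log h(J).$$
The middle sum equals $\sum_{t=r+1}^d\sum_{s=n-t+1}^{k-1}1/s=\Delta$. Comparing the two bounds proves the theorem.
\end{proof}

\begin{proof}[Proof of Theorem \ref{A}]
For a unit vector $x$ put $v(w_1,\dots,w_t)=\|A_{w_t}\cdots A_{w_1}x\|^2$. The average of $v$ over the words of length $d$ is $\langle\cS_d(\cA)x,x\rangle$, and
\begin{equation}\label{control}
\sum_{j\in J\setminus w}v(wj)\le\Big\|\sum_{j\in J}B_j\Big\|\,v(w)\qquad\text{for all }J\subset[n],\ |w|<d .
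\end{equation}
Apply Theorem \ref{main} with $h(J)=\|\sum_{j\in J}B_j\|+\delta$ and let $\delta\to0$. This proves (1), and (2) for $k\ge n-d+1$. The mean over a set is the average of the means over its $k$-subsets, so $M_k(\cB)$ is nonincreasing in $k$. Hence (2) for smaller $k$ follows from (1).
\end{proof}

\begin{rem}
Linearity plays no role in Theorem \ref{main}. Let $\Theta_j$ be arbitrary maps of a set into itself, and let $V\ge0$ satisfy $\sum_{j\in J}V\circ\Theta_j\le h(J)V$ for $|J|=k$. Then the theorem applies to $v(w)=V(\Theta_{w_t}\cdots\Theta_{w_1}x)$.
\end{rem}

\begin{proof}[Proof of Theorem \ref{B}(1)]
Let $J'$ be an independent copy of $J$, and match $J\setminus J'$ with $J'\setminus J$ uniformly at random. Given $J\cap J'$ and the unordered pairs of the matching, the orientations of the pairs are independent and uniform. So $\sum_JB_j-\sum_{J'}B_j$ is conditionally a difference of two Rademacher sums over subfamilies of $\cB$, each of expected norm at most $n\rho$. By Jensen's inequality,
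$$M_k(\cB)\le1+2n\rho/k.$$
Also $n\rho\ge\max_j\|B_j\|\ge1$, so $\log\frac k{k-1}\le2/k\le2n\rho/k$. Theorem \ref{A}(1) now gives the second term of the minimum for $d<n$. For $d=n$ that term follows from \eqref{triv}. Theorem \ref{A}(2) gives
$$\frac1d\log\|\cS_d(\cA)\|\le\frac kn+\frac{4n\rho}k .$$
If $\rho\le1/4$, take $k=\lceil2n\sqrt\rho\,\rceil\in[2,n]$. The right side is then at most $4\sqrt\rho+1/n\le5\sqrt\rho$. If $\rho>1/4$, use \eqref{triv}.
\end{proof}

For matrices we use two standard results. First, the expectation of a convex function of a sum of vectors sampled without replacement is at most its expectation under sampling with replacement (\cite[Theorem 4]{Hoe}; see \cite{GN} for matrices). Second, independent centered Hermitian $m\times m$ matrices $X_i\le\kappa\one$ satisfy
$$\E\lmax\Big(\sum X_i\Big)\le\Big(2\Big\|\sum\E X_i^2\Big\|\log m\Big)^{1/2}+\frac\kappa3\log m$$
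by \cite[Theorem 6.6.1]{Tr}.

\begin{lemma}\label{bern}
Let $0\le B_j\le\kappa\one$ be $m\times m$ matrices with mean $\bar B\le\one$. For either sign,
$$\E\lmax\Big(\pm\sum_{j\in J}(B_j-\bar B)\Big)\le\sqrt{2\min\{k,n-k\}\,\kappa\log m}+\frac\kappa3\log m .$$
\end{lemma}

\begin{proof}
We have $\pm(B_j-\bar B)\le\kappa\one$ and $\frac1n\sum(B_j-\bar B)^2\le\kappa\one$. The two results just quoted give the bound with $k$ under the root. Passing to the complement of $J$ changes only the sign of the sum, and gives the bound with $n-k$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{C}(1) and (2)]
Note that $L\ge\kappa\ge1$.

(1) If $L>d$, use \eqref{triv} and $\log(n^d/(n)_d)\le d^2/n$. If $L\le d$, take $k=n-d+1$, so that $k-1\ge n/2$. Theorem \ref{A}(1) and Lemma \ref{bern} give
$$\log\|\cS_d(\cA)\|\le\frac{2d}n\Big(1+\sqrt{2dL}+\frac L3\Big)\le\frac{6d\sqrt{dL}}n .$$

(2) Put $u=(L/n)^{1/3}$. If $u\ge1/2$, use \eqref{triv}. Otherwise take $k=\lceil un\rceil\le n$. Then $k\ge L/u^2\ge4$ and $1/n\le u^3$. Theorem \ref{A}(2) and Lemma \ref{bern} give
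$$\frac1d\log\|\cS_d(\cA)\|\le\frac2k+\frac kn+\sqrt{\frac{2L}k}+\frac L{3k}\le2u^2+u+u^3+\sqrt2\,u+\frac{u^2}3,$$
which is at most $4u$.
\end{proof}

The same argument compares the two sampling schemes in the operator order.

\begin{cor}\label{order}
Put $X_0=\one$ and $X_t=\E_{wr,t}(\cA)$. Assume that $X_1,\dots,X_d$ are invertible, and let
$$B_j=\bigoplus_{t=1}^dX_t^{-1/2}A_j^*X_{t-1}A_jX_t^{-1/2}.$$
Then $\frac1n\sum B_j=\one$, and each bound for $\|\cS_d\|$ in Theorems \ref{A} and \ref{B}(1), computed from this family $\cB$, is an admissible constant $C_4$ in \eqref{q2}. If the $A_j$ are $m\times m$ matrices and $\|B_j\|\le\kappa$, so are the bounds of Theorem \ref{C}(1) and (2) with $L=\kappa\log(emd)$.
\end{cor}

\begin{proof}
The first claim is the recursion $X_t=\frac1n\sum A_j^*X_{t-1}A_j$. For $x\in H$ put $v(w_1,\dots,w_t)=\|X_{d-t}^{1/2}A_{w_t}\cdots A_{w_1}x\|^2$. Then $v(\emptyset)=\langle\E_{wr,d}(\cA)x,x\rangle$, the average of $v$ over the words of length $d$ is $\langle\E_{wo,d}(\cA)x,x\rangle$, and \eqref{control} holds. The preceding proofs used the $A_j$ only through \eqref{control} and \eqref{triv}.
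\end{proof}

We close the section with a deviation version that has no restriction on $d$ or on the dimension.

\begin{cor}
Let $A_j$ be independent random matrices with $\E A_j^*A_j=\one$ and $\E\|\cS_1(\cA)-\one\|\le\delta\le1$. Then
$$\E\max_{d\le n}\|\cS_d(\cA)\|^{1/d}\le1+\delta+13\big(2\delta+n^{-1/2}\big)^{1/2}.$$
\end{cor}

\begin{proof}
Put $a=\|\cS_1(\cA)\|$ and $\rho=\rho(\cB)$. Theorem \ref{B}(1), \eqref{triv} and the inequality $\min\{e,e^{5x}\}\le1+9x$ for $x\geq 0$ give $\|\cS_d\|^{1/d}\le a+9\sqrt{a\rho}$. We have $\E a\le1+\delta$, and symmetrization gives $\E\rho\le2\delta+n^{-1/2}$. Apply the Cauchy--Schwarz inequality.
\end{proof}

\section{Upper bounds for the MacLaurin means}

The terms of $\cP_d$ are not positive, so we turn to complex analysis. The mean $\cP_d$ is a sum of coefficients of a polynomial, and we extract them one variable at a time, as Gurvits \cite{Gur} does for lower bounds on permanents. In a fixed finite-dimensional complex space, Dimant, Galicer and Rodr\'iguez \cite{DGR} showed that polarization costs only a subexponential factor. Below, the Rademacher average takes the place of the dimension.

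Let $\omega,\omega_1,\dots,\omega_n$ be independent uniformly random cube roots of unity, and let $R=2e+2$.

\begin{lemma}\label{onevar}
Let $f$ be a polynomial on $\C$, let $\phi:\C\to\R$ be convex with $|f|\le e^\phi$, and let $q\ge0$. Then
$$\log|qf(0)+f'(0)|\le q-1+\max_{|z|\le1}\E\,\phi(z+R\omega).$$
\end{lemma}

\begin{proof}
We first check that
\begin{equation}\label{elem}
at+(1-t^2)/e\le e^{a-1}\qquad(a\ge0,\ 0\le t\le1).
\end{equation}
If $a\ge2/e$, the left side increases in $t$, so it is at most $a\le e^{a-1}$. If $a<2/e$, it is at most $e^{-1}(1+e^2a^2/4)\le e^{-1}(1+a+a^2/2)$, because $(e^2/4-1/2)\cdot2/e<1$.

Let $D$ be the triangle whose vertices are $2e$ times the cube roots of unity. It contains the disc $|u|\le e$. Let $\ell(u)=c+\mathrm{Re}(\zeta u)$ be the affine function that agrees with $\phi$ at the vertices. By convexity $\phi\le\ell$ on $D$, so $g(u)=f(u)e^{-c-\zeta u}$ is bounded by one on that disc. The Schwarz--Pick lemma gives $|g'(0)|\le(1-|g(0)|^2)/e$. By \eqref{elem} with $a=q+|\zeta|$ and $t=|g(0)|$,
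$$|qf(0)+f'(0)|=e^c\,|(q+\zeta)g(0)+g'(0)|\le e^{q-1+c+|\zeta|}.$$
Choose $|z|=1$ with $\ell(z)=c+|\zeta|$. Since $-z\in e^{-1}D$, the triangle $D'=z+(1+1/e)D$ contains $D$. The affine function $\ell'$ that agrees with $\phi$ at the vertices of $D'$ dominates $\phi$ at the vertices of $D$, hence dominates $\ell$ on $D$. As $z$ is the centroid of $D'$, we get $\ell(z)\le\ell'(z)=\E\phi(z+R\omega)$.
\end{proof}

\begin{theorem}\label{banach}
For elements $A_1,\dots,A_n$ of a complex Banach algebra and $d\le n$,
$$\|\cP_d(\cA)\|^{1/d}\le\max_{|z_j|\le1}\Big\|\frac1n\sum z_jA_j\Big\|+14\,\rho(\cA).$$
\end{theorem}

\begin{proof}
Write $N(u)=\|\sum u_jA_j\|$ for $u\in\C^n$. Let $b$ be $n$ times the right side; we may assume $b>0$. A centered variable with values in $[-1,1]$ is dominated by a random sign in the convex order. Apply this to $\mathrm{Re}\,\omega_j$ and to $\frac2{\sqrt3}\mathrm{Im}\,\omega_j$. Since $R(1+\sqrt3/2)<14$, we obtain
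\begin{equation}\label{bb}
\E\max_{|z_j|\le1}N(z_1+R\omega_1,\dots,z_n+R\omega_n)\le b .
\end{equation}

Let $\chi$ be a linear functional of norm one and let $q=1-d/n$. Put
$$p_n(u)=\chi\Big(\Big(\sum u_jA_j\Big)^d\Big),\qquad\phi_n(u)=d\log b+d\Big(\frac{N(u)}b-1\Big).$$
Then $\phi_n$ is convex and $|p_n|\le N^d\le e^{\phi_n}$. For $j=n,\dots,1$ and $u\in\C^{j-1}$ define
\begin{align*}
p_{j-1}(u)&=q\,p_j(u,0)+\partial_jp_j(u,0),\\
\phi_{j-1}(u)&=q-1+\max_{|z|\le1}\E\,\phi_j(u,z+R\omega_j).
\end{align*}
Each $\phi_j$ is convex, so Lemma \ref{onevar} gives $|p_j|\le e^{\phi_j}$ by downward induction. Moving all the maxima inside the expectations and using \eqref{bb}, we find $\phi_0\le-d+d\log b$. By homogeneity, $p_0=q^{n-d}(n)_d\,\chi(\cP_d(\cA))$, where $0^0=1$. Therefore
$$|\chi(\cP_d(\cA))|\le\frac{e^{-d}\,b^d}{q^{n-d}(n)_d}=\frac{c_{n-d}}{c_n}\Big(\frac bn\Big)^d,\qquad c_j=\frac{j!\,e^j}{j^j}.$$
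The sequence $c_j$ is increasing, which completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{D}]
For positive $A_j$ and $|z_j|\le1$, the Cauchy--Schwarz inequality gives $\|\sum z_jA_j\|\le\|\sum A_j\|$. So the first claim follows from Theorem \ref{banach}.

Hermitian $m\times m$ matrices satisfy $\E\|\sum\varepsilon_jA_j\|\le(2\log(2m)\|\sum A_j^2\|)^{1/2}$ by \cite[Theorem 4.1.1]{Tr}. Put $a=\|\cP_1(\cA)\|$. Then $A_j^2\le\kappa aA_j$, and hence
\begin{equation}\label{c1}
\|\cP_d(\cA)\|\le a^d\exp\Big(14\,d\sqrt{2\kappa\log(2m)/n}\Big).
\end{equation}
This gives $C_1$.

The maps $\Phi_j(X)=A_jXA_j$ are positive operators on the Hilbert--Schmidt space of dimension $m^2$. Let $b$ be the largest eigenvalue of their mean $\bar\Phi$. Testing on the projection onto a top eigenvector of $\cP_1(\cA)$ gives $b\ge a^2$, so $\|\Phi_j\|=\|A_j\|^2\le\kappa^2b$. We have $\E_{wo,d}(\cA)=\cP_d(\Phi)(\one)$, and $\one$ has Hilbert--Schmidt norm $\sqrt m$. Applying \eqref{c1} to the $\Phi_j$ yields
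$$\|\E_{wo,d}(\cA)\|\le\sqrt m\,b^d\exp\Big(28\,\kappa d\sqrt{\log(2m)/n}\Big).$$
Finally, $b^d$ is an eigenvalue of the completely positive map $\bar\Phi^d$, whose norm on $M_m$ is $\|\bar\Phi^d(\one)\|=\|\E_{wr,d}(\cA)\|$.
\end{proof}

\section{Counterexamples to stronger inequalities}

Our first examples are operators that remember the set $U$ of unused indices. Let $(e_U)_{U\subset[n]}$ be an orthonormal basis, and let $\triangle$ denote the symmetric difference. Given functions $f^U:[n]\to[0,\infty)$, put $A_je_U=f^U(j)^{1/2}e_{U\triangle\{j\}}$. Then $B_j=A_j^*A_j$ is diagonal with entries $f^U(j)$. Testing on $e_{[n]}$ gives
\begin{equation}\label{game}
\|\cS_d(\cA)\|\ge\frac1{(n)_d}\sum_{|w|=d}\ \prod_{t=1}^df^{U_t}(w_t),\qquad U_t=[n]\setminus\{w_1,\dots,w_{t-1}\}.
\end{equation}

\begin{exam}\label{ex1}
Let $k\ge n-d+1$. Take $f^U=\frac k{|U|}1_U$ if $0<|U|<k$, and $f^U\equiv1$ otherwise. Then $\|\sum_{j\in J}B_j\|=k$ whenever $|J|=k$, so $G_k=M_k=1$. On the other hand,
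$$\|\cS_d(\cA)\|\ge\prod_{s=n-d+1}^k\frac ks .$$
This is exponentially large in $n$ if $k$ exceeds $n-d+1$ by a positive fraction of $n$. For $d=n$ and $k/n\to p$, its $n$-th root tends to $e^p$. This proves the two claims made after Theorem \ref{A}.

Next take $f^U=\frac n{|U|}1_U$ if $|U|\ge n/2$, and $f^U\equiv1$ otherwise. Then $\cS_1=\one$, $\kappa=2$ and $m=2^n$, and $\|\cS_d\|=n^d/(n)_d$ for all $d\le n/2$. So the dimension cannot be removed from Theorem \ref{C}.
\end{exam}

\begin{exam}\label{ex2}
Let $n=2b$, split $[n]$ into halves $N_1$ and $N_2$, fix $1\le l\le b$, and put $c=2l^2/b$. If $|U\cap N_1|>l$, take $f^U=2\cdot1_{N_1}$. Otherwise take $f^U=2\cdot1_{N_2}+c\,1_{\{\min(U\cap N_1)\}}$, omitting the last term when $U\cap N_1=\emptyset$.

A word of length $n$ with nonzero weight starts with $b-l$ letters from $N_1$. It continues with an arrangement of $N_2$, interleaved with the other $l$ letters of $N_1$ in increasing order. Hence
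$$\|\cS_n(\cA)\|\ge\frac{4^b\,b!^2}{n!}\cdot\frac{(c/2)^l}{l!}\binom{b+l}l\ge\Big(\frac{l^l}{l!}\Big)^2 .$$
Also $\|\cS_1(\cA)\|=1+4l^2/n^2$ and $\rho(\cB)\le4l^2/n^2+4\sqrt b/n$. Normalize so that $\|\cS_1\|=1$, and let $l/n\to t>0$. Then $\rho\le4t^2+o(1)$, while $\frac1n\log\|\cS_n\|\ge2t-4t^2-o(1)$. So the order $\sqrt\rho$ in Theorem \ref{B}(1) is optimal.
\end{exam}

The construction \eqref{game} can also be carried out with prescribed absolute values.

\begin{lemma}\label{realize}
Let $B_j\in M_m$ be positive, and let $\psi_U$, $U\subset[n]$, be states on $M_m$. There are matrices $A_j$ with $A_j^*A_j=B_j\otimes\one$ that satisfy \eqref{game} with $f^U(j)=\psi_U(B_j)$.
\end{lemma}

\begin{proof}
Choose unit vectors $x_U\in\C^m\otimes\C^m$ with $\psi_U(B)=\langle(B\otimes\one)x_U,x_U\rangle$. The vectors $(B_j^{1/2}\otimes\one)x_U$ and $f^U(j)^{1/2}x_{U\triangle\{j\}}$ have the same norm, so some unitary $V_{j,U}$ maps the first to the second. Put
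$$A_j(x\otimes e_U)=V_{j,U}(B_j^{1/2}\otimes\one)x\otimes e_{U\triangle\{j\}},$$
and test $\cS_d(\cA)$ on $x_{[n]}\otimes e_{[n]}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{B}(2)]
Put $\delta=(\rho(\cB)-n^{-1/2})_+\le1$ and $D_j=B_j-\one$. The $D_j$ have trace zero and sum zero. Let $g(s)=\E\lmax(\sum_{j\in U}D_j)\ge0$, where $U$ is a uniform $s$-subset. By convexity $g(s)/s$ is nonincreasing. Passing to complements, $g(s)/(n-s)$ is nondecreasing. So if $n/4\le s\le3n/4$, then $g(s')\le4g(s)$ for all $s'$.

A Hermitian matrix of trace zero satisfies $\|X\|\le\lmax(X)+\lmax(-X)$, and $\sum\varepsilon_jD_j=2\sum_{\varepsilon_j=1}D_j$. For $s$ in the above range we conclude that
$$n\delta\le\E\Big\|\sum\varepsilon_jD_j\Big\|\le4\max_{s'}g(s')\le16\,g(s).$$

Let $\tau$ be the normalized trace, and let $\chi_U$ be the state given by a top eigenvector of $\sum_{j\in U}D_j$. Put $\theta=\delta/(32\kappa)$. Apply Lemma \ref{realize} with $\psi_U=(1-\theta)\tau+\theta\chi_U$ if $n/4\le|U|\le3n/4$, and $\psi_U=\tau$ otherwise. The numbers $y_j=\chi_U(D_j)\ge-1$ satisfy $\sum_{j=1}^ny_j^2\le\kappa n$, and $\log(1+x)\ge x-x^2$ for $x\ge-1/2$. Jensen's inequality in \eqref{game} gives
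$$\log\|\cS_n(\cA)\|\ge\sum_{n/4\le s\le3n/4}\frac{\theta g(s)-\theta^2\kappa n}s .$$
Each term is at least $\delta^2/(2^{10}\kappa)$, and there are at least $n/4$ terms.
\end{proof}

The next example has small dimension. It is a non-self-adjoint relative of De Sa's matrices \cite{DS}.

\begin{proof}[Proof of Theorem \ref{C}(3)]
Put $r=s^2$. Let $b_1,\dots,b_n$ list the $2r$ vectors $\pm e_1,\dots,\pm e_r$ of $\C^r$, each $s$ times. On $\C e_0\oplus\C^r$ define
$$Y_j=s^{-1}b_je_0^*-e_0b_j^*,\qquad A_j=(1+1/r)^{-1/2}(\one+Y_j).$$
We have $\sum Y_j=0$, $\|Y_j\|=1$ and $\frac1n\sum Y_j^*Y_j=\frac1r\one$. So $\cS_1(\cA)=\one$ and $\|A_j\|^2\le4$.

Let $w$ be a uniformly random word of length $d$. Expanding the product and using exchangeability, we get
$$\E\big\langle(\one+Y_{w_d})\cdots(\one+Y_{w_1})e_0,e_0\big\rangle=\sum_{0\le l\le d/2}\binom d{2l}\frac{(-1)^lc_l}{s^l},$$
where $c_l=\E\prod_{i=1}^l\langle b_{w_{2i-1}},b_{w_{2i}}\rangle$. Let $g$ be a standard Gaussian vector in $\R^r$. By Wick's formula, $(2l-1)!!\binom n{2l}c_l$ is the coefficient of $t^{2l}$ in
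$$\E\prod_{j=1}^n(1+t\langle b_j,g\rangle)=\E\prod_{i=1}^r(1-t^2g_i^2)^s .$$
This coefficient is $(-1)^l$ times a sum of $\binom{n/2}l$ expectations of monomials in the $g_i^2$, each of which is at least one. Therefore
$$(-1)^lc_l\ge\frac{\binom{n/2}l}{(2l-1)!!\binom n{2l}}=\frac1{(n-1)(n-3)\cdots(n-2l+1)}\ge n^{-l}.$$
With $x=(sn)^{-1/2}=1/(\sqrt2\,r)$, the expectation above is at least $\sum_l\binom d{2l}x^{2l}\ge\frac12(1+x)^d$. By the Cauchy--Schwarz inequality,
$$\langle\cS_d(\cA)e_0,e_0\rangle\ge\frac14\Big(\frac{(1+x)^2}{1+1/r}\Big)^d\ge\frac14\Big(\frac{r+\sqrt2}{r+1}\Big)^d .$$
It remains to note that $\log\frac{r+\sqrt2}{r+1}\ge\frac{\sqrt2-1}{r+\sqrt2}\ge\frac1{6r}$ and $r\le n^{2/3}$.
\end{proof}

\begin{rem}
The linear dependence on $\rho$ in Theorem \ref{D} is also optimal. By \cite{LL,DS} there are five positive matrices with $\|\cP_1\|=1$ and $\|\cP_5\|=c>1$. Place $s$ copies of them on different tensor factors and add $n-5s$ identities. Then $\|\cP_1\|=1$, $\|A_j\|\le5$ and $\rho\le25s/n+n^{-1/2}$. Different copies commute and their internal orders are independent, so $\|\cP_n\|^{1/n}=c^{s/n}$.
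\end{rem}

\section{The incremental gradient method over a full pass}

We now return to the least squares model of \cite{RR,AJZ2}. Comparisons of the two sampling schemes up to constant factors are known for related methods, for instance for coordinate descent \cite{RPCD}. Our aim here is a factor close to one in the exponent.

\subsection{The recursion}
We observe $y_j=a_j^*x_*+z_j$ for $j\in[n]$. Here $a_j,x_*\in\R^m$, and the $z_j$ are independent and centered with variance $\nu^2$. Assume that
\begin{equation}\label{data}
\frac1n\sum a_ja_j^*\ge\sigma\one>0,\qquad\|a_j\|^2\le\mu,\qquad0<\gamma<2/\mu .
\end{equation}
Let $w$ be a uniformly random ordering of $[n]$, independent of the noise. The IGM with step size $\gamma$ is $x_t=x_{t-1}-\gamma a_{w_t}(a_{w_t}^*x_{t-1}-y_{w_t})$. With the contractions $A_j=\one-\gamma a_ja_j^*$, it becomes
\begin{equation}\label{rec}
x_d-x_*=A_{w_d}\cdots A_{w_1}(x_0-x_*)+\gamma\sum_{t=1}^dz_{w_t}A_{w_d}\cdots A_{w_{t+1}}a_{w_t}.
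\end{equation}
By \eqref{data}, $\cS_1(\cA)\le\varphi\one$, where $\varphi=1-2\gamma\sigma+\gamma^2\sigma\mu$. This is the usual rate for sampling with replacement.

\subsection{Symmetrized means of contractions}

\begin{lemma}\label{contr}
Let $A_j$ be $m\times m$ contractions with $\sum_j(\one-A_j^*A_j)\ge\lambda\one$, $\lambda>0$. Then for all $d\le n$,
$$\|\cS_d(\cA)\|\le\exp\Big(-\frac dn\Big(\lambda-4\lambda^{2/3}\log^{1/3}(em)\Big)\Big).$$
\end{lemma}

\begin{proof}
Put $u=(\log(em)/\lambda)^{1/3}$. We may assume $u<1/4$. Take $k=\lceil un\rceil$. Since $\lambda\le n$, we have $k\ge u\lambda\ge u^{-2}>2$.

Let $\bar D$ be the mean of the matrices $D_j=\one-A_j^*A_j$. The matrices $\bar D^{-1/2}D_j\bar D^{-1/2}$ have mean $\one$ and norm at most $n/\lambda$. By Lemma \ref{bern}, the smallest eigenvalue of their mean over $J$ has expectation at least $1-\sqrt2u-u^2/3\ge1-2u$. So $M_k(\cB)\le1-(1-2u)\lambda/n$ for $B_j=A_j^*A_j$. Moreover $\log\frac k{k-1}\le\frac2{un}\le u\lambda/n$.

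For $d\le n-k+1$, Theorem \ref{A}(1) and the monotonicity of $M_k$ now give $\|\cS_d\|\le\exp(-(1-3u)\lambda d/n)$. For larger $d$ we use $\cS_d\le\cS_{n-k+1}$, which holds for contractions, together with $n-k+1\ge(1-u)d$.
\end{proof}

\subsection{The rate of convergence}

\begin{theorem}\label{igm}
Assume \eqref{data}, and suppose that
$$u=\Big(\frac{\log(em)}{n(1-\varphi)}\Big)^{1/3}<\frac15 .$$
Put $\psi=\exp(-(1-5u)(1-\varphi))$. Then for every $d\le n$,
$$\E\|x_d-x_*\|^2\le\psi^d\|x_0-x_*\|^2+\frac{\nu^2\gamma^2\mu}{1-\psi}.$$
\end{theorem}

\begin{proof}
The indices $w_t$ are different, so the terms in \eqref{rec} are orthogonal in mean square. Put $\lambda=n(1-\varphi)$. Lemma \ref{contr} bounds the mean square of the first term by $\psi^d\|x_0-x_*\|^2$.

Given $w_t=j$, the later indices are sampled without replacement from $[n]\setminus\{j\}$. The corresponding $n-1$ contractions satisfy the hypothesis of Lemma \ref{contr} with $\lambda-1$. Since $u\lambda\ge1$,
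$$(\lambda-1)-4(\lambda-1)^{2/3}\log^{1/3}(em)\ge(1-5u)\lambda .$$
So the $t$-th noise term has mean square at most $\nu^2\gamma^2\mu\,\psi^{d-t}$. Summing over $t$ finishes the proof.
\end{proof}

\subsection{An example}

\begin{exam}
Let the $a_j$ be unit vectors with $\frac1n\sum a_ja_j^*=\frac1m\one$. Spherical $2$-designs and orbits of irreducible finite orthogonal groups, as considered in \cite{AJZ2}, have this property. Take $\gamma=1$ and $\nu=0$, which is the Kaczmarz method. With replacement, the mean square error after $d$ steps is exactly $(1-1/m)^d\|x_0-x_*\|^2$. If $n/(m\log(em))\to\infty$, then Theorem \ref{igm} bounds the error without replacement by
$$\exp\big(-(1-o(1))\,d/m\big)\|x_0-x_*\|^2,$$
uniformly in $d\le n$ and in the choice of the vectors. The bound extends to any number of independently reshuffled passes.
\end{exam}

\end{document}
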